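# A short proof of the facet theorem for survivable cutset polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $n\ge 2$ and $L,D\ge 1$ be integers. Bienstock and Muratore determined the facets of the convex hull of the nonnegative integer $n$-vectors whose coordinates sum to at least $D$, and to at least $L$ after any one coordinate is deleted. We give a short, self-contained proof of their theorem, by comparing a fractional point with a mixture of two greedy integer points. The same argument gives a linear description when $L$ is replaced by a nonnegative integer depending on the deleted coordinate.

## 1 Introduction.

In capacitated network design, the integer capacities installed across a cut must cover the demand that the cut separates. If the network has to survive a single failure, a prescribed amount of capacity must also remain when any one element of the cut is lost. These two requirements define a polyhedron whose facets serve as cutting planes for the design problem.

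Bienstock and Muratore [3] found all of these facets. Their proof classifies the extreme points, computes lifting coefficients from them, and shows that the coefficients stabilize under further lifting. It ends with a case analysis of the coefficients of an arbitrary facet.

The proof given here rests on one observation. Order the elements of the cut by cost and fix the total capacity. Then a single greedy allocation minimizes, for every $m$ at once, the capacity placed outside the $m$ cheapest elements. Each of these minima is a function of the total with just one bend, and rounding at that bend produces the required inequality. In Section 2 we turn this into a complete linear description and read off the theorem of [3]. In Section 3 we allow unequal requirements.

Magnanti and Wang [8] independently described the polyhedron with unequal requirements and no demand constraint. We have not seen their working paper, and rely on the account in [3]. Another route comes from matrices with circular ones. Building on Bartholdi, Orlin and Ratliff [1] and on Eisenbrand, Oriolo, Stauffer and Ventura [6], Bianchi, Nasini, Tolomei and Torres [2] describe the integer covering polyhedra of such matrices, which include the matrix of the survivability constraints. They use total unimodularity, node potentials and winding numbers, and obtain inequalities indexed by the circuits of an auxiliary digraph. To recover the explicit list of [3] one must still analyze those circuits. Our proof needs none of these tools, and it establishes completeness without any information about extreme points, lifting or facets.

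The individual ingredients are known. Fixing the total capacity is an idea used in [1] and [3], and the passage to two consecutive totals appears in [2], following [6]. The greedy vectors occur in [3] as extreme points, and Lemma 2.1 is an instance of mixed-integer rounding [9]. The summation by parts is the usual justification of the greedy algorithm [5]. It can also be viewed as a majorization argument [10], a technique developed for general permutation-invariant sets in [7]. Our contribution is the way these are combined in the proof of Theorem 2.2.

## 2 The cutset model.

Fix integers $n\ge2$ and $L,D\ge1$, and let $E=\{1,\dots,n\}$. For $I\subseteq E$ write $\bar I=E\setminus I$ and $x(I)=\sum_{j\in I}x_j$. Also write $a^+=\max\{a,0\}$. Let $X$ be the set of $x\in Z^n_+$ satisfying

$$x(E\setminus\{i\})\ \ge\ L\qquad (i\in E), \tag{1}$$

$$x(E)\ \ge\ D. \tag{2}$$

Its convex hull is the polyhedron $P_n(L,D)$ of [3], which we abbreviate to $P_n$. It is full-dimensional, since $X$ is nonempty and closed under adding unit vectors.

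We first introduce the inequalities and prove that they describe $P_n$. We then decide which of them define facets, and identify them with the lifted inequalities of [3]. The only outside facts used are basic properties of polyhedra, such as the strict separation of a polytope from a point outside it.

### 2.1 The inequalities

Call $t(x)=x(E)-L$ the *level* of $x$. Constraint (1) says that $x_i\le t(x)$. Adding this over a set $I$ of size $m$ gives

$$x(\bar I)\ \ge\ L-(m-1)\,t(x). \tag{3}$$

For $I=E$ this reads $t(x)\ge L/(n-1)$. Hence every $x\in X$ has level at least

$$\tau_n=\max\left\{\left\lceil \frac{L}{n-1}\right\rceil,\ D-L\right\}\ \ge\ 1.$$

Equivalently, every $x\in X$ satisfies

$$x(E)\ \ge\ R_n,\qquad\text{where } R_n=L+\tau_n=\max\left\{\left\lceil \frac{nL}{n-1}\right\rceil,\ D\right\}. \tag{4}$$

Given $I\subseteq E$ of size $m\ge2$, divide with remainder:

$$L=q(m-1)+r,\qquad 0\le r<m-1.$$

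Call $I$ *admissible* if $r>0$ and $q\ge\tau_n$. In that case $(m-1)q<L\le(n-1)q$, so $m<n$. The inequality associated with an admissible set is

$$x(\bar I)\ \ge\ r\,\bigl(q+1-t(x)\bigr), \tag{5}$$

or, after rearranging,

$$x(I)+\frac{r+1}{r}\,x(\bar I)\ \ge\ L+q+1. \tag{6}$$

**Lemma 2.1** *If $I$ is admissible, every $x\in X$ satisfies (5), and does so strictly unless its level is $q$ or $q+1$.*

*Proof.* The level $t=t(x)$ is an integer. If $t\ge q+1$, the right-hand side of (5) is at most $0$, and it is negative for $t>q+1$. If $t\le q$, then (3) gives

$$x(\bar I)\ \ge\ r+(m-1)(q-t)\ \ge\ r+r(q-t),$$

and the last step is strict for $t<q$. ∎

### 2.2 The convex hull

For an integer $h\ge\tau_n$, distribute $L+h$ units over the coordinates $1,2,\dots,n$ in this order, filling each up to $h$ before moving to the next. There is enough room, because $nh\ge L+h$. The resulting *greedy vector* $g^h$ belongs to $X$, has level $h$, and satisfies

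$$g^h(\{m+1,\dots,n\})=\bigl(L-(m-1)h\bigr)^+\qquad(1\le m\le n). \tag{7}$$

**Theorem 2.2** *$P_n$ is the set of $x\in \mathbb R^n_+$ satisfying (1), (4), and (5) for all admissible $I$.*

*Proof.* These inequalities are valid by Section 2.1. Conversely, let $x\ge0$ satisfy them, and write $t(x)=k+f$ with $k\ge\tau_n$ an integer and $0\le f<1$. Let $C\subseteq P_n$ be the convex hull of the finitely many points of $X$ at levels $k$ and $k+1$. For every $c\in\mathbb R^n$ we will find $y\in C$ with $cy\le cx$. Then no hyperplane strictly separates $x$ from $C$, so $x\in C$.

Renumber the coordinates so that $c_1\le\dots\le c_n$, and take

$$y=(1-f)\,g^k+f\,g^{k+1}.$$

Then $y(E)=x(E)$. We claim that $y(\bar I)\le x(\bar I)$ for each $I=\{1,\dots,m\}$ with $1\le m<n$. Put $a=L-(m-1)k$. By (7),

$$y(\bar I)=(1-f)\,a^+ + f\,\bigl(a-(m-1)\bigr)^+ .$$

- If $a\le0$, this equals $0$, and the claim follows from $x\ge0$.
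- If $a\ge m-1$, it equals $L-(m-1)t(x)$, and the claim is (3).
- If $0<a<m-1$, then $q=k$ and $r=a$, so $I$ is admissible. Now $y(\bar I)=(1-f)r=r(q+1-t(x))$, and the claim is (5).

Summation by parts, together with $x(E)=y(E)$, gives

$$cx-cy\ =\ \sum_{m=1}^{n-1}(c_{m+1}-c_m)\sum_{j>m}(x_j-y_j)\ \ge\ 0. \qquad ∎$$

**Corollary 2.3** *Every extreme point of $P_n$ is a permutation of a greedy vector.*

*Proof.* An extreme point $x$ lies in $X$ and is the unique minimizer over $P_n$ of some cost vector $c$. In the proof above $f=0$, so after renumbering $cg^k\le cx$. Thus $x=g^k$. ∎

**Example 2.4** *Let $n=4$ and $L=D=3$. Then $g^1=(1,1,1,1)$ and $g^2=(2,2,1,0)$. The point $x=(\frac32,\frac32,\frac32,0)$ satisfies (1) and (4) and has level $\frac32$. For increasing costs it is compared with $y=(\frac32,\frac32,1,\frac12)$. The comparison fails only for $I=\{1,2,3\}$, and the corresponding inequality $x_1+x_2+x_3+2x_4\ge5$ cuts off $x$.*

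### 2.3 Facets and lifting

Theorem 2.2 already shows that every facet is on our list. To see which members of the list are facets, we count dimensions.

For integers $s,h\ge1$ and $0<b\le sh$, consider the box slice

$$\{z\in[0,h]^s:\ z_1+\dots+z_s=b\}.$$

It is an integral polytope, because a vertex has at most one coordinate strictly between $0$ and $h$. If $b=sh$ it is a single point. Otherwise it has dimension $s-1$, because it contains the interior point $(b/s,\dots,b/s)$ of the box.

**Proposition 2.5**

*(a) Each inequality (1) defines a facet of $P_n$. The inequality $x_j\ge0$ does so if and only if $n\ge3$.*

*(b) Inequality (4) defines a facet if and only if $(n-1)\tau_n>L$.*

*(c) For admissible $I$, inequality (6) defines a facet if and only if $m=n-1$ or $(n-1)q>L$.*

*Proof.* (a) Let $M=\max\{L,D\}$, and let $e_i$ denote the $i$th unit vector. For (1), take the points $Me_i+Le_j$ with $j\ne i$, together with one of them increased by $e_i$. For $x_j\ge0$ with $n\ge3$, take $z=M\sum_{i\ne j}e_i$ and the points $z+e_i$ with $i\ne j$. In each case we have $n$ affinely independent tight points of $X$. If $n=2$, then (1) gives $x_j\ge L>0$.

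(b) The face is the box slice with $s=n$, $h=\tau_n$ and $b=L+\tau_n$.

(c) By Lemma 2.1, the tight points of $X$ are those of level $q+1$ with $x(\bar I)=0$ and those of level $q$ with $x(\bar I)=r$. In the second case $x(I)=mq$, which forces $x_i=q$ throughout $I$. So the face is the convex hull of two box slices:

$$A=\{x:\ x_j=0 \text{ on }\bar I,\quad 0\le x_i\le q+1\text{ on } I,\quad x(I)=mq+r+1\},$$

$$B=\{x:\ x_i=q \text{ on } I,\quad 0\le x_j\le q\text{ on }\bar I,\quad x(\bar I)=r\}.$$

Since $r+1<m$, we have $\dim A=m-1$. Since $L\le(n-1)q$, we have $r\le(n-m)q$, so $B$ is nonempty. The sets $A$ and $B$ vary in disjoint sets of coordinates and lie at different levels. Hence the face has dimension $\dim A+\dim B+1=m+\dim B$.

It is therefore a facet exactly when $\dim B=n-m-1$. This holds if and only if $n-m=1$ or $r<(n-m)q$, and the latter condition is $L<(n-1)q$. ∎

Bienstock and Muratore state their theorem in terms of lifted inequalities $F(I,p,n)$, which are constructed as follows. By symmetry take $I=\{1,\dots,m\}$, with $m\ge2$. Suppose that $x(I)\ge R_m$ defines a facet of $P_m$. Suppose also that, for some $p\ge1$ with $m+p\le n$, the polyhedron $P_{m+p}$ has an extreme point with all coordinates positive, and take the least such $p$. Let $\alpha$ be the least number for which

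$$x(I)+\alpha\,(x_{m+1}+\dots+x_{m+p})\ \ge\ R_m$$

is valid for $P_{m+p}$. Then $F(I,p,n)$ is the inequality $x(I)+\alpha\,x(\bar I)\ge R_m$.

**Proposition 2.6** *$F(I,p,n)$ is defined if and only if $I$ is admissible. In that case $p=\lceil r/q\rceil$, and $F(I,p,n)$ is inequality (6). Moreover, if the variables after the first $m+p$ are lifted one at a time, each receives the coefficient $(r+1)/r$.*

*Proof.* Let $I$ be admissible. Then $q\ge D-L$, so $\tau_m=q+1$ and $R_m=L+q+1$. By Proposition 2.5(b), $x(I)\ge R_m$ defines a facet of $P_m$. Put $p_0=\lceil r/q\rceil\ge1$. For $s\ge m$,

$$\tau_s\le q\iff (s-1)q\ge L\iff s\ge m+p_0 .$$

In particular, $m+p_0\le n$.

If $m<s<m+p_0$, every greedy vector in dimension $s$ has level at least $q+1$, and so vanishes outside $I$ by (7). By Corollary 2.3, no extreme point of $P_s$ has all coordinates positive.

If $s\ge m+p_0$, then $I$ is admissible for $P_s$, so (6) is valid for $P_s$. The set $B$ in the previous proof is a face of $P_s$, being the part of lowest level in the face defined by (6). Its lexicographically largest point, $g^q$, is therefore extreme. This point has exactly $m+p_0$ positive coordinates, because they sum to $mq+r$. Hence $p=p_0$.

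The point $g^q$ is tight for (6) and has $g^q(\bar I)=r>0$, so $\alpha=(r+1)/r$. For $s>m+p$, exchanging coordinates $m+1$ and $s$ of $g^q$ gives a tight point of $P_s$ with $x_s>0$. So the coefficient of $x_s$ cannot be lowered either.

Conversely, suppose that $F(I,p,n)$ is defined. By Corollary 2.3, some $g^h$ with $h\ge\tau_{m+p}\ge\tau_n$ has more than $m$ positive coordinates. By (7), $(m-1)h<L$, so $q\ge h\ge\tau_n$. If $r$ were $0$, we would have $\tau_m=q=L/(m-1)$, and $x(I)\ge R_m$ would not define a facet of $P_m$. Thus $I$ is admissible. ∎

We can now state the theorem of [3] in full.

**Theorem 2.7 (Bienstock and Muratore)** *For integers $n\ge2$ and $L,D\ge1$, the facet-defining inequalities of $P_n(L,D)$ are, up to positive multiples, exactly the following:*

1. *the inequalities (1);*
2. *the inequalities $x_j\ge0$, provided $n\ge3$;*
3. *inequality (4), provided $L/(n-1)\notin Z$ or $D>\lceil nL/(n-1)\rceil$;*
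4. *the inequalities $F(I,p,n)$, except those with $|I|\le n-2$ and $L=(n-1)\lfloor L/(|I|-1)\rfloor$.*

*In particular, a facet-defining inequality with all coefficients positive is a multiple of (4) or of some $F(I,p,n)$.*

*Proof.* Since $P_n$ is full-dimensional, each facet-defining inequality is a positive multiple of an inequality in Theorem 2.2. Proposition 2.5 says which of these define facets, and Proposition 2.6 identifies the inequalities (6) with the $F(I,p,n)$. ∎

**Remark 2.8** *The last sentence of Theorem 2.7 is Theorem 2.15 of [3]. The exception in item 4 can occur only when $p\ge2$ and $n=m+p$. It is the one recorded in Lemma 2.8 and Example 2.9 of [3].*

## 3 An extension of the model to unequal requirements

The proof of Theorem 2.2 does not depend on all failures having the same requirement. Let $n\ge2$, let $L_1,\dots,L_n$ and $D$ be nonnegative integers, and replace (1) by

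$$x(E\setminus\{i\})\ \ge\ L_i\qquad(i\in E). \tag{8}$$

The case $D=0$ is the model of [8], and taking $L_i=0$ represents an element that never fails. Write $L(I)=\sum_{i\in I}L_i$, and put

$$K=\max\left\{D,\ L_1,\dots,L_n,\ \left\lceil\frac{L(E)}{n-1}\right\rceil\right\}.$$

For $|I|\ge2$, let $q_I$ and $r_I$ be the quotient and remainder of $L(I)$ on division by $|I|-1$.

**Theorem 3.1** *The convex hull of the points of $Z^n_+$ satisfying (2) and (8) is described by $x\ge0$, (8), $x(E)\ge K$, and*

$$x(\bar I)\ \ge\ r_I\,\bigl(q_I+1-x(E)\bigr)\qquad\text{for all } I\subseteq E \text{ with } |I|\ge2,\ r_I>0,\ q_I\ge K. \tag{9}$$

*Proof.* Redefine the level as $t(x)=x(E)$. Then (8) says that $x_i\le t(x)-L_i$. Adding over a set $I$ of size $m$ gives

$$x(\bar I)\ \ge\ L(I)-(m-1)\,t(x). \tag{3'}$$

Every feasible integer point has level at least $K$, by (2), (8), nonnegativity, and (3') with $I=E$.

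For an integer $h\ge K$, the bounds $h-L_i$ are nonnegative and their sum is at least $h$. So, in any given order of the coordinates, we can distribute $h$ units greedily under these bounds. This gives a feasible integer point $g^h$ of level $h$. If $I$ consists of the first $m$ coordinates, then

$$g^h(\bar I)=\bigl(L(I)-(m-1)h\bigr)^+. \tag{7'}$$

The proofs of Lemma 2.1 and Theorem 2.2 now apply line by line, with (3') and (7') in place of (3) and (7), and with $L(I),K,q_I,r_I$ in place of $L,\tau_n,q,r$. When the coordinates are renumbered, the $L_i$ are renumbered with them. ∎
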